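# Adversarial Robust Generalization from Propagation Alone: The Cost of a Shared Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao et al. (2025) bound the generalization gap of graph neural networks (GNNs) against an adversary who adds the same vector to the features of every node. We ask how much propagation controls this gap when the node encoder is unrestricted, so that the graph filter is the only regularizer. Let $p$ be the fraction of labeled nodes. On sparse random regular graphs, $O(\log(1/p))$ hops suffice without an attack. For linear propagation they also suffice against an adversary who perturbs each node independently. The shared adversary is weaker, yet it requires exponentially more propagation: $\Theta(1/p)$ hops on average for APPNP and $\Theta(1/p^2)$ hops for powers of the filter. For a ReLU GCN the gap stays bounded away from zero at every fixed depth. We also prove that $p^{-2}\,\mathrm{polylog}(1/p)$ powers of the filter suffice on every connected graph of bounded degree, against all feature attacks at once. The upper bounds involve neither the width, the feature dimension, nor the attack budget. They rest on the observation that an adversarial loss is almost subharmonic.

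## 1. Introduction

Many GNNs for node classification first encode each node and then smooth the result along the edges. A large encoder can assign any value to any node, so the model can generalize uniformly only because of the smoothing. Without an attack this effect is well understood: on an expander, the outputs at training and test nodes approach each other exponentially fast in the depth (Oono & Suzuki, 2020; Park et al., 2026).

Adversarial generalization bounds do not capture this effect. In the GCN and APPNP bounds of Cao et al. (2025), the filter enters through its $\ell_\infty$ operator norm. This norm equals one for the random walk filter, for its powers, and for its PageRank filters.

Their threat model also has an unusual feature. To attack a target node, the adversary adds one vector $\delta$ to all nodes. This looks like a harmless restriction of the adversary who perturbs nodes independently. We therefore ask: *how much propagation makes the adversarial loss generalize, and does sharing the perturbation make this easier?*

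Sharing makes it harder. For linear propagation, the worst case over independent perturbations is still a smoothed signal. The worst case over shared perturbations is a maximum of smoothed signals, and such a maximum can have a narrow dip at every training node. Table 1 gives the consequences.

*Table 1. Propagation needed for a small constant gap on random regular graphs, with label rate $p$ and $n\to\infty$.*

| Model | No attack | Independent attack | Shared attack |
|---|---|---|---|
| APPNP, mean hops $1/\gamma$ | $O(\log\frac1p)$ | $O(\log\frac1p)$ | $\Theta(1/p)$ |
| SGC, depth $L$ | $O(\log\frac1p)$ | $O(\log\frac1p)$ | $\Theta(1/p^2)$ |
| ReLU GCN, depth $L$ | $O(\log\frac1p)$ | not studied | no fixed depth suffices |

Our contributions are the following.

- We bound the gap under all feature attacks by the trace of a PageRank matrix, with no capacity constraint on the encoder (Theorem 4.5).
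- We prove lower bounds under the shared attack for every averaging filter and for GCN (Theorem 4.9 and Proposition 4.15). They separate architectures whose filters all have norm one.
- We show that, up to logarithms, $1/p^2$ is the worst-case depth for powers of the filter over all connected graphs of bounded degree (Theorem 4.13). The proof uses an estimate on how slowly the law of a random walk changes with time (Lemma C.2).

## 2. Related Work

**Adversarial generalization of GNNs.** Cao et al. (2025), the closest work, extend the perturbation covers of Mustafa et al. (2022) to transductive node classification. Sun and Lin (2024) and Liang et al. (2026) give PAC-Bayesian bounds for graph classification. These bounds grow with the weight norms and the attack budget, so they give no guarantee for the classes considered here. We know of no earlier upper or lower bound on the amount of propagation needed for adversarial generalization.

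**Propagation as a regularizer.** Oono and Suzuki (2020) and Cai and Wang (2020) prove exponential smoothing of GCN representations. Esser et al. (2021) and Martirosyan et al. (2026) give filter-dependent generalization bounds. Park et al. (2026) bound the transport distance between training and test representations by a degree term plus a term that decays exponentially in depth. These results concern clean inputs. We show that the exponential decay fails for adversarial losses.

**Tools.** Passing from a bound on the Dirichlet energy to a trace bound is standard in graph regularization (Johnson & Zhang, 2007; El-Yaniv & Pechyony, 2009). Subharmonicity of suprema, the Caccioppoli inequality, truncation, and last-exit decompositions are classical. Using independent delays to compare a walk at nearby times is the idea behind the zero–two law (Ornstein & Sucheston, 1970).

## 3. Preliminary

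Let $G$ be a connected simple graph on $V=[n]$, with adjacency matrix $A$, degree matrix $D$ and maximum degree $\Delta$. We use the random walk filter
$$P=(D+I)^{-1}(A+I),$$
which equals the symmetric normalized filter on regular graphs. Its stationary distribution is $\pi_i\propto D_{ii}+1$. Put $\kappa=\max_i 1/(n\pi_i)\le\Delta+1$.

The features $X\in\mathbb R^{n\times d}$ and the labels $y_i$, which come from $C$ classes, are fixed. The training set $S$ is a uniformly random subset of size $m$, where $1\le m\le n/2$. Write $u=n-m$ and $p=m/n$.

An *attack* is any nonempty set $\mathcal A$ of feature matrices. The main examples are $\mathcal A_0=\{X\}$ and
$$\mathcal A_{\rm sh}=\{(x_i+\delta)_{i}:\|\delta\|_\infty\le\theta\}\ \subseteq\ \mathcal A_{\rm ind}=\{(x_i+\delta_i)_{i}:\|\delta_i\|_\infty\le\theta\}.$$
For a model $f$ and a class $c$, the adversarial loss at node $i$ is
$$F_c(i)=\sup_{\widetilde X\in\mathcal A}\ell\big(f_i(\widetilde X),c\big).$$
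As in Cao et al. (2025), the gap is
$$\mathrm{Gen}(f,\mathcal A)=\Big|\frac1u\sum_{i\notin S}F_{y_i}(i)-\frac1m\sum_{i\in S}F_{y_i}(i)\Big|.$$

For a given model class, $\Gamma_0$, $\Gamma_{\rm sh}$ and $\Gamma_{\rm ind}$ denote $\mathbb E_S\sup_f\mathrm{Gen}(f,\mathcal A)$ for the three attacks above. All three are at most
$$\Gamma^*=\mathbb E_S\sup_{f,\mathcal A}\mathrm{Gen}(f,\mathcal A).$$
Exchanging a training node with a test node changes any gap by at most $2/m$. By Azuma's inequality, our upper bounds therefore also hold with probability $1-e^{-z}$ after adding $O(\sqrt{z/m})$.

An *encoder* is a ReLU network $\phi:\mathbb R^d\to[-1,1]^r$ of any size and with any weights, applied to each row of the feature matrix. The *binary setting* has scalar outputs, labels $\pm1$, and the rescaled hinge loss $\ell(z,y)=(1-yz)/2$ on $[-1,1]$.

The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $\Delta$, and also on $\rho$ when Assumption 4.2 is in force.

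## 4. Main Results

We first give upper bounds for arbitrary attacks and a lower bound for the shared attack. We then apply them to four architectures. Proofs are in Appendices B and C.

### 4.1. Generalization Analysis Over Arbitrary Attacks

**Assumption 4.1.** Model outputs have entries in $[-1,1]$. On this cube, $\ell(\cdot,c)$ is convex, takes values in $[0,1]$, and is $1$-Lipschitz for $\|\cdot\|_\infty$.

This assumption is in force throughout. The hinge and cross-entropy losses satisfy it after rescaling. The next assumption is used only where stated.

**Assumption 4.2.** $G$ is regular, and all eigenvalues of $P$ except the largest have modulus at most $\rho<1$.

**Definition 4.3.** A model class has *defect* at most $\eta>0$ if all entries of $(I-P)f(\widetilde X)$ lie in $[-\eta,\eta]$, for every model $f$ and every input $\widetilde X$.

**Lemma 4.4.** *If the defect is at most $\eta$, then $F_c\le PF_c+\eta$ for every model, attack and class $c$.*

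Only this one-sided inequality survives the maximization, but it suffices. Define
$$\Psi(x)=\int_0^1\min(1,x/t)\,dt,$$
which equals $x\ln(e/x)$ for $x\le1$ and equals $1$ otherwise.

**Theorem 4.5.** *Suppose the defect is at most $\eta$, and let $\Pi=(I+(I-P)/\eta)^{-1}$. Then*
$$\Gamma^*\le\sqrt{\frac{8\kappa C\operatorname{tr}\Pi}{m}}\ \lesssim\ \sqrt{\frac Cm}+\sqrt{\frac{C\sqrt\eta}{p}}.$$
*Under Assumption 4.2, we also have*
$$\Gamma^*\le2\sqrt{\frac Cm}+2C\,\Psi\Big(\frac{4\eta}{(1-\rho)p}\Big).$$

*Remark 4.6.* The matrix $\Pi$ is the PageRank matrix with teleport probability $\eta/(1+\eta)$. Its trace replaces both the covering number of the model and that of the perturbation set.

### 4.2. Lower Bounds Under the Shared Attack

**Assumption 4.7 (at range $K\ge1$).** We are in the binary setting, and $G$ is $\Delta$-regular with $\Delta\ge3$. For at least $3n/4$ nodes, the ball of radius $21K$ induces a tree. The budget satisfies $0<2\theta<\min_{i\ne j}\|x_i-x_j\|_\infty$.

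The labels are arbitrary. With high probability, a random $\Delta$-regular graph satisfies the tree condition for all $K\le c_\Delta\log n$. It also satisfies Assumption 4.2 with $\rho$ depending only on $\Delta$ (Friedman, 2008).

**Lemma 4.8.** *Assume the condition on $\theta$ above, and let $\Phi_1,\dots,\Phi_N\in[0,1]^{n\times r}$. There is an encoder with values in $[0,1]^r$ such that $\phi(X)=0$ and*
$$\{\Phi_1,\dots,\Phi_N\}\subseteq\phi(\mathcal A_{\rm sh})\subseteq\{t\Phi_j:\ 0\le t\le1,\ j\le N\}.$$
*If $N\le2^d$, it can be chosen $(2/\theta)$-Lipschitz for $\|\cdot\|_\infty$.*

**Theorem 4.9.** *Let $\tau$ be a random variable on $\{0,\dots,K\}$, and let $Q=\mathbb E P^\tau$. Under Assumption 4.7 at range $K$, the class of models $Q\phi(\widetilde X)$ satisfies*
$$\Gamma_{\rm sh}\gtrsim\min\Big(1,\ \frac1{p\sqrt{1+\mathbb E\tau+\operatorname{Var}\tau}}\Big).$$

*Remark 4.10.* Our lower bounds apply Lemma 4.8 with $N\le n$. When $d\ge\log_2n$, they therefore hold even if the budget times the Lipschitz constant of the encoder is restricted to be at most $2$.

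### 4.3. Adversarial Generalization Gap for Four GNNs

Below, $\sigma$ is the ReLU. Every column of every matrix $W_l$ has $\ell_1$ norm at most one, and widths are arbitrary.

**APPNP** (Gasteiger et al., 2019). The model is $Q_{\gamma,K}\phi(\widetilde X)$, where
$$Q_{\gamma,K}=\sum_{k<K}\gamma(1-\gamma)^kP^k+(1-\gamma)^KP^K.$$

**Proposition 4.11.** *If $(1-\gamma)^K\le\gamma$, the defect is at most $4\gamma$. If Assumptions 4.2 and 4.7 also hold, the latter at range $K$, then*
$$\min\Big(1,\frac\gamma p\Big)\lesssim\Gamma_{\rm sh}\le\Gamma^*\lesssim\frac1{\sqrt m}+\Psi\Big(\frac\gamma p\Big),\qquad \Gamma_0,\Gamma_{\rm ind}\lesssim\frac1{\sqrt m}+\gamma\ln\frac1p .$$

**SGC** (Wu et al., 2019). With an encoder in front, the model is $P^L\phi(\widetilde X)$. This is APPNP without teleportation.

**Proposition 4.12.** *The defect is $\lesssim L^{-1/2}$. Under Assumptions 4.2 and 4.7, the latter at range $L$,*
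$$\min\Big(1,\frac1{p\sqrt L}\Big)\lesssim\Gamma_{\rm sh}\le\Gamma^*\lesssim\frac1{\sqrt m}+\Psi\Big(\frac1{p\sqrt L}\Big),\qquad \Gamma_0,\Gamma_{\rm ind}\lesssim\frac1{\sqrt m}+\frac{\rho^L}{\sqrt p}.$$

On a general graph, this defect bound and Theorem 4.5 give a small gap only when $L\gg p^{-4}$. However, at nodes where the PageRank diagonal is large, the law of the walk typically changes slowly with time. Exploiting this gives the correct exponent.

**Theorem 4.13.** *On every connected graph, for all features and labels and all $2\le L\le n^2$, SGC satisfies*
$$\Gamma^*\lesssim\frac{\sqrt C\,\ln L}{(p\sqrt L)^{1/3}}.$$

*Remark 4.14.* Fix $C$, $\Delta$ and a target gap. Within the stated range of $L$, depth $O(p^{-2}\ln^6(1/p))$ suffices on every graph, and by Proposition 4.12 depth $\Omega(p^{-2})$ can be necessary. A walk on a cycle needs about $p^{-2}$ steps to travel between consecutive labels. Under the shared attack, random regular graphs need just as many hops, despite their fast mixing.

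**GCN** (Kipf & Welling, 2017). Let $H^0=\phi(\widetilde X)$ and $H^l=\sigma(PH^{l-1}W_l)$ for $1\le l<L$. The output is $PH^{L-1}W_L$.

**Proposition 4.15.** *Let $L\ge2$. Under Assumptions 4.2 and 4.7, the latter at range $L$,*
$$\Gamma_{\rm sh}\gtrsim1,\qquad\text{whereas}\qquad\Gamma_0\lesssim\frac1{\sqrt m}+\frac{\rho^L}{\sqrt p}.$$
*The lower bound uses graph layers of width two.*

**GCNII** (Chen et al., 2020). Let $\alpha,\beta\in(0,1)$, $H^0=\sigma(\phi(\widetilde X))$, and
$$H^l=\sigma\Big(\big((1-\alpha)PH^{l-1}+\alpha H^0\big)\big((1-\beta)I+\beta W_l\big)\Big),\qquad 1\le l\le L.$$
The output is $H^LW_{L+1}$.

**Proposition 4.16.** *If $(1-\alpha)^L\le\alpha$, the defect is $\lesssim\alpha+\beta/\sqrt\alpha$. If Assumptions 4.2 and 4.7 also hold, the latter at range $L$, then*
$$\min\Big(1,\frac\alpha p\Big)\lesssim\Gamma_{\rm sh}\le\Gamma^*\lesssim\frac1{\sqrt m}+\Psi\Big(\frac{\alpha+\beta/\sqrt\alpha}{p}\Big).$$

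*Remark 4.17.* The initial residual and the identity mapping thus restore a guarantee that plain GCN lacks. For $\beta\le\alpha^{3/2}$, the threshold is $\alpha\asymp p$, as for APPNP.

## 5. Conclusion

Propagation alone can control the adversarial generalization gap, whatever the encoder and the feature attack. For the linear filters studied here, the shared perturbation is essentially the hardest attack to generalize against on tree-like expanders, although independent perturbations are more powerful. The amount of propagation it requires separates PageRank, powers of the filter, and nonlinear graph convolution.

## A. Notations

Let $V_c=\{i:y_i=c\}$. For a matrix $M$, write $M_x$ for its row $x$.

Put $\nu_i=1/u$ for $i\notin S$ and $\nu_i=-1/m$ for $i\in S$, so that $\mathrm{Gen}=|\sum_c\sum_{i\in V_c}\nu_iF_c(i)|$. Write $\nu(B)=\sum_{i\in B}\nu_i$. Direct computation gives
$$\mathbb E\nu=0,\quad \mathbb E|\nu_i|=\frac2n,\quad\|\nu\|_2^2\le\frac2m,\quad\mathbb E\nu\nu^\top=\frac{n}{mu(n-1)}\Big(I-\frac{\mathbf 1\mathbf 1^\top}n\Big)\preceq\frac4{mn}I.\tag{1}$$
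By Cauchy–Schwarz,
$$\mathbb E\sum_c|\nu(V_c)|\le\sum_c\sqrt{\frac{4|V_c|}{mn}}\le2\sqrt{\frac Cm}.\tag{2}$$

$\mathrm{Geo}(h)$ is the geometric law on $\{0,1,\dots\}$ with mean $h$. For $R\in\{P,P^2\}$, put
$$\Pi_h=(I+h(I-R))^{-1}=\mathbb E R^{\,\mathrm{Geo}(h)}.$$

## B. Proof of Main Results

### B.1. General Bounds

*Proof of Lemma 4.4.* For $\widetilde X\in\mathcal A$, write $f=f(\widetilde X)$. The Lipschitz property and convexity give
$$\ell(f_i,c)\le\ell((Pf)_i,c)+\eta\le\sum_jP_{ij}\,\ell(f_j,c)+\eta\le(PF_c)(i)+\eta.$$
Take the supremum over $\widetilde X$. The argument applies to any stochastic matrix in place of $P$. ∎

*Proof of Theorem 4.5.* Apply Lemma C.1 with $R=P$, $h=1/\eta$ and $B=V_c$. Summing over $c$ with Cauchy–Schwarz proves the first display.

Now suppose Assumption 4.2 holds, so that $\pi$ is uniform. Let $F=F_c$ and $\psi=\min(t,(F-a)_+)$, where $a\in\mathbb R$ and $t>0$. Since $(\psi_i-\psi_j)^2\le(\psi_i-\psi_j)(F_i-F_j)$ and $0\le\psi\le t$, Lemma 4.4 gives
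$$(1-\rho)\operatorname{Var}_\pi\psi\le\langle\psi,(I-P)\psi\rangle_\pi\le\langle\psi,(I-P)F\rangle_\pi\le\eta t.$$
Moreover, $\operatorname{Var}_\pi\psi\ge t^2\,\pi(\psi=0)\,\pi(\psi=t)$. Let $\mu_c$ be a median of $F_c$. Taking $a=\mu_c-t$ and then $a=\mu_c$ yields
$$\pi(|F_c-\mu_c|\ge t)\le\frac{4\eta}{(1-\rho)t}.$$

Both $S$ and its complement have measure at least $p$. Integrating over $t\in[0,1]$, the average of $|F_c-\mu_c|$ over either set is at most $\Psi(4\eta/((1-\rho)p))$. Hence
$$\mathrm{Gen}\le\sum_c|\nu(V_c)|+2C\,\Psi\Big(\frac{4\eta}{(1-\rho)p}\Big),$$
and (2) completes the proof. ∎

*Proof of Lemma 4.8.* Choose $N$ disjoint open cubes inside $[-\theta,\theta]^d\setminus\{0\}$, with centers $\delta_j$ and a common radius $b$. Define
$$\phi(x)=\sum_{i\le n}\sum_{j\le N}\Phi_j(i)\,\Big(1-\frac{\|x-x_i-\delta_j\|_\infty}{b}\Big)_+ .$$
This is a ReLU network. The cubes $x_i+[-\theta,\theta]^d$ are disjoint, so at most one term is nonzero at any point. For $\|\delta\|_\infty\le\theta$, the encoded matrix is $\sum_j(1-\|\delta-\delta_j\|_\infty/b)_+\Phi_j$, which has the required properties. If $N\le2^d$, take distinct $\delta_j\in\{\pm\theta/2\}^d$ and $b=\theta/2$. ∎

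*Proof of Theorem 4.9.* By negating the output if necessary, assume that at least half the labels are $-1$. Call a node a *candidate* if its label is $-1$ and its ball of radius $21K$ induces a tree. There are at least $n/4$ candidates.

**Step 1: two observations.** Suppose that for each $S$ we construct a model with $f(X)=0$ and $f\ge0$ on $\mathcal A_{\rm sh}$. Suppose that $\bar f=\sup_{\mathcal A_{\rm sh}}f$ is at least $t$ everywhere, equals $t$ on $S$, and is at least $t+\varepsilon'$ on a set $U$ of test candidates. Here $t$ and $\varepsilon'$ do not depend on $S$. The adversarial loss is then $1/2$ at nodes with label $+1$ and $(1+\bar f)/2$ at nodes with label $-1$. Since $\nu(V)=0$ and $\mathbb E\nu=0$,
$$\Gamma_{\rm sh}\ge\mathbb E\Big[\frac t2\nu(V_{-1})+\frac{\varepsilon'|U|}{2u}\Big]\ge\frac{\varepsilon'}8\min_{w\text{ candidate}}\Pr(w\in U\mid w\notin S).\tag{3}$$

Next, let $b$ be the size of a ball of radius $8$ in the $\Delta$-regular tree. The ball of radius $10$ has at least $4b$ nodes, so $n\ge4b$. For each candidate $w$,
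$$\Pr(\text{no training node within distance }8\text{ of }w\mid w\notin S)=\prod_{j=1}^{b-1}\frac{u-j}{n-j}\ge4^{-b}.\tag{4}$$

**Step 2: a radial input.** Fix a candidate $w$ and write $|v|=\operatorname{dist}(w,v)$. Let $\xi_1,\xi_2,\dots$ be i.i.d. and independent of $\tau$. They take each of the values $-1$ and $0$ with probability $1/(\Delta+1)$, and the value $1$ otherwise. Put $Y_k=\xi_1+\dots+\xi_k$ and $Y=Y_\tau$.

Inside the tree, the distance of the walk from $w$ evolves by $r\mapsto|r+\xi|$. Starting from $v$, the distance at time $k$ is therefore $|v|+Y_k+2J_k$, where $J_k$ counts the steps with $r=0$ and $\xi=-1$. If $v=w$, the $j$-th such step requires $(Y_k)$ to reach $-(2j-1)$. This has probability $(\Delta-1)^{-(2j-1)}\le2^{-j}$, so $\mathbb EJ_\tau\le1$.

Set
$$M=8\sqrt{1+\mathbb E\tau+\operatorname{Var}\tau},\qquad r_0=\mathbb EY+\tfrac32M,\qquad a(r)=\min\Big(1,\frac{(r_0-r)_+}{2M}\Big).$$
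Then $8\le M\le12K$ and $r_0\le19K$. Since $\operatorname{Var}Y\le\mathbb E\tau+\operatorname{Var}\tau$, Chebyshev's inequality gives $|Y-\mathbb EY|\le M/2$ with probability at least $1/2$. On this event, $a(Y)-a(Y+T)=T/(2M)$ for all $0\le T\le M$. Choose
$$T=\max\big(8,\ \min(M,1/(24p))\big),\qquad\varepsilon=\frac{T}{4M}\le\frac14.$$

Let $g=Q\,a(|\cdot|)$ and $g_0=\mathbb Ea(Y)$. If $|v|\ge r_0+K$, then $g(v)=0$. Otherwise the walk from $v$ stays in the tree for $K$ steps. In both cases $g(v)\le\mathbb Ea(|v|+Y)$. Also $g(w)=\mathbb Ea(Y+2J_\tau)\ge g_0-1/M$. Therefore
$$g\le g_0\text{ everywhere},\qquad g(v)\le g_0-\varepsilon\text{ if }|v|\ge T,\qquad g(w)\ge g_0-\varepsilon/2.\tag{5}$$

**Step 3: correcting near the training nodes.** Suppose $w\notin S$. Let $B$ be the set of nodes in the tree whose path to $w$, endpoints included, contains a training node $v$ with $|v|\le T$.

For such a $v$, the set $B$ contains $v$ and $\Delta-1$ of its $\Delta$ branches, up to distance $K$ from $v$. By symmetry, $(Q\mathbf 1_B)(v)\ge2/3$. Define
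$$\varphi_w=a(|\cdot|)-g_0+\varepsilon-\tfrac32\varepsilon\mathbf 1_B.$$
Then $|\varphi_w|\le2$, and (5) gives $Q\varphi_w\le0$ on all of $S$.

Let $U$ be the set of test candidates $w$ with $(Q\mathbf 1_B)(w)\le1/6$. For these, (5) gives $(Q\varphi_w)(w)\ge\varepsilon/4$. If $p\le1/192$, a union bound along each path shows that
$$\mathbb E\big[(Q\mathbf 1_B)(w)\mid w\notin S\big]\le\frac{Tm}{n-1}\le2Tp\le\frac1{12}.$$
By Markov's inequality, $\Pr(w\in U\mid w\notin S)\ge1/2$. If $p>1/192$, then $T=8$, and this probability is at least $4^{-b}$ by (4).

**Step 4: the model.** Apply Lemma 4.8 to the constant input $1/2$ and the inputs $1/2+\varphi_w/4$ for $w\in U$. The resulting model satisfies the conditions of Step 1 with $t=1/2$ and $\varepsilon'=\varepsilon/16$. By (3),
$$\Gamma_{\rm sh}\gtrsim\varepsilon\gtrsim\min\big(1,1/(pM)\big).\qquad∎$$

### B.2. Proofs of Case Studies

We use three facts.

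First, $\Psi(bx)\le b\Psi(x)$ for $b\ge1$.

Second, write $P=aI+(1-a)P'$ with $a=1/(\Delta+1)$ and $P'$ stochastic. Then $P^k=\sum_jb_jP'^j$ for a binomial distribution $(b_j)$. This distribution is unimodal, so
$$\|(I-P)P^k\|_\infty\le\sum_j|b_j-b_{j-1}|=2\max_jb_j\lesssim(k+1)^{-1/2}.\tag{6}$$

Third, let $\psi_{+1}$ and $\psi_{-1}$ be $[0,1]$-valued functions on $V$. Suppose that under the uniform measure they have means $\bar\psi_c$ and standard deviations at most $s$. By (1) and Cauchy–Schwarz,
$$\Big|\sum_c\sum_{i\in V_c}\nu_i(\psi_c(i)-\bar\psi_c)\Big|\le\min\big(2,\ 2s/\sqrt p\big).\tag{7}$$

*Proof of Propositions 4.11 and 4.12.* The coefficients $\gamma(1-\gamma)^k$ decrease, so telescoping gives
$$\|(I-P)Q_{\gamma,K}\|_\infty\le2\gamma+2(1-\gamma)^K\le4\gamma.$$
For SGC, the defect bound is (6). Theorem 4.5 now gives the bounds on $\Gamma^*$.

For the lower bounds, apply Theorem 4.9. For SGC, $\tau=L$. For APPNP, $\tau$ is a truncated geometric variable with $\mathbb E\tau\le1/\gamma$ and $\mathbb E\tau^2\le2/\gamma^2$.

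It remains to bound $\Gamma_{\rm ind}$. The argument includes $\Gamma_0$ as the case $\theta=0$. Write the filter as $Q=\sum_kq_kP^k$. The loss is affine, $Q$ is stochastic, and the perturbations are chosen separately. Hence $F_c=Q\psi_c$, where
$$\psi_c(j)=\sup_{\|\delta\|_\infty\le\theta}\ell(\phi(x_j+\delta),c)\in[0,1].$$
The function $P^k\psi_c$ has the same mean as $\psi_c$ and standard deviation at most $\rho^k/2$. By (2) and (7),
$$\Gamma_{\rm ind}\le2\sqrt{2/m}+\sum_kq_k\min\big(2,\rho^k/\sqrt p\big).$$
This is the claim for SGC. For APPNP, every $q_k$ is at most $\gamma$, so the sum is $\lesssim\gamma\ln(1/p)$. ∎

*Proof of Theorem 4.13.* Let $R=P^2$, $t=\lfloor L/2\rfloor$, $\Lambda=\ln L$ and $\varepsilon=(p\sqrt t)^{-1/3}$. We may assume $\varepsilon<1$, since otherwise the claim is trivial. Every output has the form $R^t\Phi$, where $\Phi$ has entries in $[-1,1]$.

Let $\mathcal T$ be the set of powers of two in $[1,\varepsilon t]$. It is nonempty because $\varepsilon t\ge t^{5/6}$, and $|\mathcal T|\lesssim\Lambda$.

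**Step 1: a scale for each node.** The matrix $R$ is reversible with spectrum in $[0,1]$. So there are probability measures $\mu_x$ on $[0,1]$ with
$$R^k_{xx}=\int(1-\lambda)^k\,d\mu_x(\lambda),\qquad(\Pi_h)_{xx}=\int\frac{d\mu_x(\lambda)}{1+h\lambda}.$$
Put $\lambda_0=1-\frac12(\Delta+1)^{-2}$ and
$$a_x=\max_{s\in\mathcal T}\ s\,\mu_x[0,\lambda_0/s].$$
Partition $V$ into sets $B_s$, $s\in\mathcal T$, by assigning each node to a maximizing $s$. We claim that for $x\in B_s$ and $0<h\le\varepsilon t$,
$$1\lesssim a_x\lesssim\sqrt s,\qquad h(\Pi_h)_{xx}\lesssim\Lambda a_x.\tag{8}$$

The lower bound on $a_x$ follows from $2(1-\lambda_0)\le R_{xx}\le\mu_x[0,\lambda_0]+1-\lambda_0$. For the upper bound, Lemma C.1 and $s\le n^2$ give $a_x\le2s(\Pi_s)_{xx}\lesssim\sqrt s$.

Finally, $h(\Pi_h)_{xx}\le\int\min(h,1/\lambda)\,d\mu_x$. The interval $(\lambda_0,1]$ contributes at most $2$. Each interval $(\lambda_0/(2s'),\lambda_0/s']$ with $s'\in\mathcal T$ contributes at most $4a_x$. The interval $[0,\lambda_0/\max\mathcal T]$ contributes at most $2a_x$, since $h\le2\max\mathcal T$. This proves (8).

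**Step 2: extra smoothing changes little.** Put $h_s=\varepsilon\sqrt{st}\le\varepsilon t$. For $x\in B_s$, let $e_x=\|(R^t-\Pi_{h_s}R^t)_x\|_1$. Averaging Lemma C.2 over $j\sim\mathrm{Geo}(h_s)$ gives
$$\sum_x\pi_xe_x\lesssim\sum_{s\in\mathcal T}\Big(\frac{\Lambda s}t+\varepsilon\sqrt{\Lambda\pi(B_s)}\Big)\lesssim\Lambda\varepsilon.$$

Let $F_c^s$ be the adversarial loss of the model $\Pi_{h_s}f$. For every model and attack, $|F_c(x)-F^s_c(x)|\le e_x$ on $B_s$. Replacing $F_c$ by $F_c^s$ on each $B_s$ therefore changes every gap by at most $\sum_x|\nu_x|e_x$. By (1), this has expectation $\lesssim\Lambda\varepsilon$.

**Step 3: the smoothed models generalize.** We have $(I-R)\Pi_h=(I-\Pi_h)/h$. Lemma 4.4, applied to $R$, gives $F_c^s\le RF_c^s+2/h_s$. By (8), $(\Pi_{h_s})_{xx}\lesssim\Lambda/(\varepsilon\sqrt t)$ on $B_s$. Apply Lemma C.1 to each set $B_s\cap V_c$ and use Cauchy–Schwarz:
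$$\Gamma^*\lesssim\Lambda\varepsilon+\sum_{s,c}\sqrt{\frac{|B_s\cap V_c|\,\Lambda}{m\varepsilon\sqrt t}}\lesssim\Lambda\varepsilon+\frac{\sqrt C\,\Lambda}{(\varepsilon p\sqrt t)^{1/2}}\lesssim\sqrt C\,\Lambda\varepsilon.$$
The last step uses $p\sqrt t=\varepsilon^{-3}$. ∎

*Proof of Proposition 4.15.* Consider the largest standard deviation of a channel under the uniform measure on $V$. Initially it is at most $1$. Neither $\sigma$ nor $W_l$ increases it, and $P$ multiplies it by at most $\rho$. Each clean loss $F_c$ thus has standard deviation at most $\rho^L/2$. The bound on $\Gamma_0$ follows from (2) and (7).

For the lower bound, use two nonnegative channels and take $W_l=I$ for $l\le L-2$. Let layer $L-1$ compute $\sigma(a/2)$ and $\sigma((a-b)/2)$ from the aggregated channels $(a,b)$. Let $W_L=(1/2,-1/2)^\top$. With $k=L-1$, the output on the encoded input $(\Phi',\Phi'')$ is
$$f=\tfrac14Pz,\qquad z=\min(P^k\Phi',P^k\Phi'').$$

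We use the candidates and notation from the proof of Theorem 4.9. For a candidate $w$, let $\Phi_w'$ and $\Phi_w''$ be the indicators of two different branches at $w$, cut off at distance $k$. By symmetry, and because $P^k_{ww}\le1/(\Delta+1)$,
$$z(w)=\frac{1-P^k_{ww}}{\Delta}\ge\frac1{\Delta+1},\qquad\text{so}\qquad(Pz)(w)\ge(\Delta+1)^{-2}.$$

If $|v|>2k$, then $z(v)=0$. Otherwise the walk from $v$ stays in the tree, and it must pass through $w$ to enter a branch that does not contain $v$. Hence $z(v)\le(\Delta-1)^{-|v|}$ for all $v$. For $|v|\ge9$, it follows that
$$(Pz)(v)\le(\Delta-1)^{-8}\le(\Delta+1)^{-4}.$$

Let $U$ be the set of candidates with no training node within distance $8$. Apply Lemma 4.8 to the inputs $(\Phi'_w,\Phi''_w)$ for $w\in U$, together with the constant input whose entries all equal $(\Delta+1)^{-4}$. Then (3) applies with
$$t=\tfrac14(\Delta+1)^{-4},\qquad\varepsilon'=\tfrac14\big((\Delta+1)^{-2}-(\Delta+1)^{-4}\big).$$
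Together with (4), this gives $\Gamma_{\rm sh}\gtrsim1$. ∎

*Proof of Proposition 4.16.* By induction, $H^l$ and $Z^l=(1-\alpha)PH^{l-1}+\alpha H^0$ have entries in $[0,1]$. Since $\sigma(Z^l)=Z^l$, we can write $H^l=Z^l+E^l$, where the entries of $E^l$ have modulus at most $2\beta$. Unrolling the recursion gives
$$H^L=Q_{\alpha,L}H^0+\sum_{k=0}^{L-1}(1-\alpha)^kP^kE^{L-k}.$$
By Proposition 4.11 and (6), the defect is
$$\lesssim\alpha+\beta\sum_{k\ge0}(1-\alpha)^k(k+1)^{-1/2}\lesssim\alpha+\beta/\sqrt\alpha.$$
Theorem 4.5 gives the upper bound.

For the lower bound, take one channel, $W_l=1$ for $l\le L$, and $W_{L+1}=\pm1$. The class then contains $\pm Q_{\alpha,L}\phi$ for every $[0,1]$-valued encoder. These are the models used in the proof of Theorem 4.9. ∎

## C. Additional Lemmas

**Lemma C.1.** *Let $R\in\{P,P^2\}$, $h,\eta>0$ and $B\subseteq V$. With the supremum taken over all $F\in[0,1]^V$ such that $F\le RF+\eta$,*
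$$\mathbb E\sup_F\Big|\sum_{i\in B}\nu_iF_i\Big|\le\Big(\frac{4\kappa(1+\eta h)}m\sum_{i\in B}(\Pi_h)_{ii}\Big)^{1/2}.$$
*Moreover, $(\Pi_h)_{ii}\lesssim1/n+h^{-1/2}$ for every $i$.*

*Proof.* The matrix $M=\operatorname{diag}(\pi)(I+h(I-R))$ is symmetric and positive definite, and $(M^{-1})_{ii}=(\Pi_h)_{ii}/\pi_i$. Since $0\le F\le1$,
$$F^\top MF=\sum_i\pi_iF_i^2+h\sum_i\pi_iF_i(F-RF)_i\le1+\eta h.$$
Let $\nu_B$ be $\nu$ with the entries outside $B$ set to zero. Then $|\nu_B^\top F|^2\le(1+\eta h)\,\nu_B^\top M^{-1}\nu_B$. Taking expectations and using (1) proves the first claim.

For the second, note that $\pi_i\asymp1/n$ and that $R_{ij}\gtrsim1$ on edges. For any real vector $F$, let $\mathcal E=\sum_{\text{edges }jj'}(F_j-F_{j'})^2$. Then $F^\top MF\gtrsim(\|F\|_2^2+h\mathcal E)/n$.

Choose a connected set of $k$ nodes containing $i$. One of its nodes $j$ has $|F_j|\le\|F\|_2/\sqrt k$, and it is joined to $i$ by a path with at most $k-1$ edges. Thus
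$$F_i^2\le\Big(\frac{\|F\|_2}{\sqrt k}+\sqrt{(k-1)\mathcal E}\Big)^2\le\Big(\frac1k+\frac{k-1}h\Big)\big(\|F\|_2^2+h\mathcal E\big).$$
Now use $(M^{-1})_{ii}=\sup_{F\ne0}F_i^2/(F^\top MF)$ and take $k=\min(n,\lceil\sqrt h\rceil)$. ∎

**Lemma C.2 (Time shifts).** *Use the notation of the proof of Theorem 4.13, up to the end of Step 1. For every $s\in\mathcal T$ and every integer $j\ge0$,*
$$\sum_{x\in B_s}\pi_x\|R^t_x-R^{t+j}_x\|_1\lesssim\frac{\Lambda s}t+j\sqrt{\frac{\Lambda\,\pi(B_s)}{st}}.$$

*Proof.* We run the walk for a random time and show that loops keep this time uncertain even when the endpoint is known.

**Step 1: blocks.** Run the $R$-walk from $x_0=x$ for $N$ blocks with independent $\mathrm{Geo}(s)$ lengths. Here $N$ is independent and geometric on $\{1,2,\dots\}$ with mean $t/s$. Let $x_0,\dots,x_N$ be the block endpoints and let $T$ be the total time. Composing generating functions shows that $T\sim\mathrm{Geo}(t)$. Put $w_k=\Pr(T=k)$ and
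$$v_x=\sum_{k\ge0}\|w_kR_x^k-w_{k+j}R^{k+j}_x\|_1.$$

The quantity $\|R_x^k-R_x^{k+j}\|_1$ is nonincreasing in $k$. Also $\sum_{k\le t}w_k\ge1/2$ and $\sum_k(w_k-w_{k+j})\le j/t$. Therefore
$$\|R_x^t-R_x^{t+j}\|_1\le2\sum_kw_k\|R_x^k-R_x^{k+j}\|_1\le2v_x+2j/t.\tag{9}$$

**Step 2: last exits.** Consider a block starting at $y$. Let $\chi$ be the time of its last visit to $y$, and let $\zeta$ be its remaining duration. With $\omega=s/(1+s)$,
$$\Pr(\chi=k,\ \zeta=l,\ \text{endpoint}=y')=(1-\omega)\cdot\omega^kR^k_{yy}\cdot\omega^lq_l(y,y'),$$
where $q_l(y,y')$ is the probability of going from $y$ to $y'$ in $l$ steps without returning to $y$. Hence $\chi$ is independent of the pair formed by $\zeta$ and the endpoint.

By the spectral formula for $R^k_{yy}$, we may generate $\chi$ in two stages. First draw $\lambda$ from the probability measure
$$\frac{d\mu_y(\lambda)}{(1+s\lambda)(\Pi_s)_{yy}}.$$
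Then draw $\chi\sim\mathrm{Geo}\big(s(1-\lambda)/(1+s\lambda)\big)$.

Call the block *long* if $\lambda\le\lambda_0/s$. In a long block, the conditional mean of $\chi$ is $\gtrsim s$. By (8), a block starting at $y\in B_s$ is long with probability at least
$$\frac{a_y}{2s(\Pi_s)_{yy}}\ge q,\qquad\text{where }q\asymp1/\Lambda.$$

**Step 3: the conditional law of $T$.** Condition on $N$ and on the endpoints and the variables $\zeta$ and $\lambda$ of all blocks. The final endpoint is now fixed, and $T$ is a constant plus a sum of independent geometric variables. Its conditional mass function $g$ is log-concave, hence unimodal. Therefore
$$\sum_k|g(k)-g(k+j)|\le\min(2,\ 2j\max g).$$

Let $Z$ be the number of long blocks. We claim that $\max g\lesssim1/(s\sqrt Z)$ when $Z\ge1$. For $Z=1$, this holds because $\mathrm{Geo}(h)$ has largest mass $1/(1+h)$. For $Z\ge2$, we use that its characteristic function has modulus $(1+2h(1+h)(1-\cos\xi))^{-1/2}$. For some $c>0$ depending only on $\Delta$, Fourier inversion and Bernoulli's inequality give
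$$\max g\le\frac1{2\pi}\int_{-\pi}^{\pi}(1+cs^2\xi^2)^{-Z/2}\,d\xi\le\frac1{2\pi}\int_{\mathbb R}\frac{d\xi}{1+cZs^2\xi^2/2}\lesssim\frac1{s\sqrt Z}.$$

Since $w_kR^k_{xy}=\Pr(T=k,\ x_N=y)$, the triangle inequality gives
$$v_x\le\mathbb E_x\sum_k|g(k)-g(k+j)|\lesssim{\Pr}_x(Z=0)+\frac js\,\mathbb E_x(1+Z)^{-1/2}.$$

Let $U=\#\{i<N:x_i\in B_s\}$. Given $N$ and the endpoints, $Z$ dominates a binomial variable $Z'$ with parameters $(U,q)$. We have $\Pr(Z'=0)\le e^{-qU}$ and $\mathbb E(1+Z')^{-1}\le1/(qU)$. For $x\in B_s$, Jensen's inequality now yields
$$v_x\lesssim\mathbb E_x\Big[e^{-qU}+\frac j{s\sqrt{qU}}\Big].\tag{10}$$

**Step 4: stationarity.** Draw $x_0$ from $\pi$, and put $b_k=\Pr(x_0\in B_s,\ U=k)$ for $k\ge1$. Fix $k$. For $i\ge0$, consider the event that $i<N$, that $x_i\in B_s$, and that exactly $k$ of $x_i,\dots,x_{N-1}$ lie in $B_s$. These events are disjoint. By stationarity and the memorylessness of $N$, the $i$-th has probability $b_k\Pr(N>i)$. Summing over $i$ gives
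$$b_k\le\frac1{\mathbb EN}=\frac st.$$

Also $\sum_kb_k=\pi(B_s)$. Splitting the second sum below at $k=\pi(B_s)t/s$, we obtain
$$\sum_kb_ke^{-qk}\le\frac s{qt},\qquad\sum_k\frac{b_k}{\sqrt k}\le3\sqrt{\frac{\pi(B_s)\,s}t}.$$

Insert these bounds into (10) and then into (9). The remaining term $2j\pi(B_s)/t$ is at most $2j\sqrt{\pi(B_s)/(st)}$, because $s\le t$. ∎

## D. Limitations

The results concern the uniform gap over a model class. The lower bounds use large encoders that depend on the training set, and they do not show that a particular training algorithm finds such a model. A small gap also does not imply a small risk, since heavy smoothing can remove useful signal.

On tree-like expanders, the upper and lower rates for APPNP and SGC differ by the logarithm in $\Psi$ and the sampling term $m^{-1/2}$. In Theorem 4.13 the depth exponent $2$ is optimal, but we do not claim that the rate exponent $1/3$ is. We do not treat attacks on edges, the symmetric filter on irregular graphs, or nonlinear GCN under independent perturbations.
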